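# Debiasing by Rank Makes Optimal Contrastive Representations Two-Dimensional up to Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian contrastive learning (BCL) corrects for false negatives by weighting each negative according to its rank. The weights were derived to estimate the supervised loss of a given encoder. We ask what happens when the encoder is optimized against them. For a full batch of large even size, and below an explicit critical temperature, the global minimizers are not simplices: they are indexed by round-robin tournament schedules. For the population loss with many instances, negatives and dimensions, every near-optimal representation below that temperature is a set of Hausdorff dimension exactly two, plus asymptotically orthogonal noise. The set can be a sphere, a fractal curve or a Cantor set, but not a smooth torus. The effective rank stays bounded at every temperature. Finally, neural collapse onto three or more classes is never a local minimizer.

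## 1. Introduction

A contrastive loss is largely understood through its minimizers. InfoNCE places a small batch on a regular simplex (Lu & Steinerberger, 2022) and spreads a large population uniformly over the sphere (Wang & Isola, 2020). Its negatives, however, are unlabeled, and some share the anchor's class. Liu, Wang & Li (2023) address this with BCL, which converts the rank of each negative into a posterior probability of being a true negative. They prove consistency with the supervised loss under a mixture model for the scores, and argue that the two losses should have the same minimizers.

The mixture model is a condition on the encoder, and optimization need not preserve it. Consider four images: a dog, a wolf, a cat and a car. InfoNCE makes all six similarities equal. BCL discounts the nearest negative of each anchor, so it pays to give every image a nearest neighbor, a second nearest and a third. The dog can be paired with the car just as well as with the wolf. A correction meant to respect existing structure thus rewards the creation of new structure.

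In this work we determine that structure. We classify the full-batch minimizers (Theorem 3.2), show that the large-scale optimum is two-dimensional up to noise (Theorem 3.5), and show that the supervised optimum is unstable for arbitrary positive pairs (Theorem 3.7). To our knowledge, these are the first descriptions of the optima of a contrastive loss debiased by rank.

## 2. Related Work

An encoder $f$ maps data to the unit sphere of $\mathbb R^d$. An anchor $x\sim p$ comes with a positive $x^+$ and with $N\ge2$ negatives $x'_i$, drawn from $p$ independently of everything else. Let $s^+=\langle f(x),f(x^+)\rangle$, and let $s_{(1)}\ge\dots\ge s_{(N)}$ be the sorted scores $\langle f(x),f(x_i')\rangle$. At temperature $t>0$ we study

$$
\mathcal L(f)=\mathbb E\log\Big(1+\sum_{k=1}^N w_k\,e^{(s_{(k)}-s^+)/t}\Big).\tag{1}
$$

InfoNCE (Oord et al., 2018) is the case $w_k=1$. Other corrections subtract an estimate of the false negatives (Chuang et al., 2020), tilt by the score (Robinson et al., 2021), or remove top-ranked negatives (Huynh et al., 2022).

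Simplex optimality is known for broad families of losses. Koromilas et al. (2024), extending Sreenivasan et al. (2023), prove it for full batches when all negatives enter through one convex function. Jiang et al. (2023) prove it in balanced latent class models for convex monotone losses, and Nguyen et al. (2026) treat imbalanced classes. With increasing $w_k$, the integrand of (1) is a minimum of $N!$ convex functions of the scores and is not convex, so these results do not apply.

The closest work is by Vock, Duchesnay & Dufumier (2026). They attach fixed weights to pairs of samples and show that an entropic bound is attained when the similarities equal the log-weights up to a constant. Our lower bound is of the same kind. Our weights belong to ranks, however, so they prescribe only the *distribution* of each row of the Gram matrix. The main task is to determine which geometries have such rows. Jing et al. (2022) attribute dimensional collapse to augmentations and training dynamics, whereas here it comes from the objective itself.

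We use classical ideas on positive definite kernels due to Schoenberg (1938) and Pólya (1949), and a factorization in the spirit of Stern & Lenz (1980). The split into signal and noise follows the idea of Dovbysh & Sudakov (1982). Measures whose ball masses do not depend on the center are studied by Kirchheim & Preiss (2002).

## 3. The Proposed Analysis

### 3.1 False Negative Debiasing as a Rank Profile

Fix the BCL parameters: the encoder quality $\alpha\in(\frac12,1)$, the prior $\tau^+=1-\tau^-\in(0,\frac12]$ and the hardness $\beta\in[\frac12,1]$. Put

$$
A=\alpha\tau^-+(1-\alpha)\tau^+,\qquad B=1-A,\qquad Z=(1-\beta)\alpha+\beta(1-\alpha).
$$

A negative whose empirical CDF value is $1-r$ receives the weight

$$
w(r)=\frac1Z\,\frac{(1-\beta)\alpha+(\beta-\alpha)\Phi}{A+(B-A)\Phi},\qquad\text{where}\quad 2A\Phi+(B-A)\Phi^2=1-r,\quad \Phi\in[0,1].
$$

Thus BCL is (1) with $w_k=w((k-1)/N)$.

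**Ties.** Liu et al. assume continuous scores, so ties do not occur in their analysis. Formula (1) is the unique continuous extension from untied scores, and all our results concern it. Applying the empirical CDF literally at exact ties would instead make the loss jump there.

A *Bernstein function* is a continuous nonnegative function on $[0,\infty)$ whose derivative is completely monotone.

**Proposition 3.1 (Rank Profile).** *The function $w$ is a probability density on $[0,1]$. It is strictly increasing if and only if*

$$
\beta<\beta^*:=\frac{\alpha B}{\alpha B+(1-\alpha)A},
$$

*and $\beta^*>\frac12$. In that case $w(0)>0$, and $g=\log(w/w(0))$ extends to a Bernstein function with $g'>0$.*

*Proof.* See Appendix A.1.

We assume $\beta<\beta^*$ throughout. This is the debiasing regime, and it contains the value $\beta=\frac12$ at which Liu et al. state their guarantees. Define

$$
\lambda=\int_0^1\log w(r)\,dr<0,\qquad t_c=\frac1{\lambda-\log w(0)},\qquad q(r)=t\big(\lambda-\log w(r)\big).\tag{2}
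$$

The function $q$ is decreasing, has mean zero and satisfies $q(0)=t/t_c$. At $\beta=\frac12$, the number $-\lambda$ is the KL divergence of the model's unlabeled score distribution from its true negative distribution. All constants below depend only on $\alpha,\beta,\tau^+,t$.

### 3.2 Calculation of the Minimizers

#### 3.2.1 Full Batch

Take free unit vectors $u_1,v_1,\dots,u_n,v_n\in\mathbb R^d$, with $n\ge3$. The anchor $u_i$ has positive $v_i$ and the $N=n-1$ negatives $v_j$, $j\ne i$. Let $\mathcal L_n$ be the average over $i$ of the logarithm in (1). Put

$$
\lambda_N=\frac1N\sum_k\log w_k,\qquad q_k=t(\lambda_N-\log w_k)-\frac1N .
$$

A *schedule* is an ordered partition of the edges of the complete graph $K_n$ into perfect matchings, with adjacency matrices $P_1,\dots,P_N$. It describes the rounds of a round-robin tournament. Call it *feasible* if $G=I+\sum_kq_kP_k$ is positive semidefinite.

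**Theorem 3.2 (Round-Robin Minimizers).** *Let $d\ge n-1$. Then*

$$
\mathcal L_n\ge\log\big(1+Ne^{\lambda_N-n/(Nt)}\big).
$$

*Equality holds if and only if $u_i=v_i$ for all $i$ and the Gram matrix of the $u_i$ is the matrix $G$ of a feasible schedule. Moreover:*

1. *For odd $n$ the bound is never attained.*
2. *For even $n$, every schedule is feasible if $t\sum_k|\lambda_N-\log w_k|\le n/N$.*
3. *If $t<t_c$, a feasible schedule exists for every sufficiently large even $n$. If $t>t_c$, none exists for large $n$.*

*Proof.* See Appendix A.2.

So whenever a feasible schedule exists, the global minimizers up to isometry are exactly the feasible schedules. Two points that meet in round $k$ have similarity $q_k$. These minimizers have no ties.

#### 3.2.2 Population

For a bounded symmetric kernel $K$ on a probability space, let $Q_y$ be the nonincreasing rearrangement of $K(y,\cdot)$ on $(0,1)$. Define

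$$
U(K)=\mathbb E_y\log\int_0^1w(r)e^{Q_y(r)/t}\,dr,\qquad \Delta(K)^2=\mathbb E_y\int_0^1(Q_y-q)^2\,dr .
$$

Write $K_f(x,x')=\langle f(x),f(x')\rangle$.

**Lemma 3.3 (Loss Decomposition).** *Uniformly over data distributions, dimensions and encoders,*

$$
\mathcal L(f)=\log N-\frac1t+\frac1{2t}\mathbb E\|f(x)-f(x^+)\|^2+U(K_f)+O(N^{-1/2}),
$$

*and $U(K_f)\ge\lambda+c\,\Delta(K_f)^2$ for a constant $c>0$.*

*Proof.* See Appendix A.3.

The loss therefore asks every anchor to see the same similarity profile $q$. The next lemma shows that inner products can do this.

**Lemma 3.4 (Realizable Profiles).** *Let $\Omega$ be a compact metric space with a probability measure $\sigma$. Let $R(y,y')=\|\psi(y)-\psi(y')\|^2$ for a continuous map $\psi$ into a Hilbert space. Suppose that $R(y,\cdot)$ is uniformly distributed on $[0,1]$ for every $y$. Then there is a continuous $\phi:\Omega\to\ell^2$ with $\langle\phi(y),\phi(y')\rangle=q(R(y,y'))$.*

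*Proof.* See Appendix A.4.

One example is the uniform measure on $\mathbb S^2$ with $R=\|y-y'\|^2/4$, by Archimedes' theorem. Section 4 gives two more.

#### 3.2.3 Theoretical Analysis

Consider a sequence of problems in which $d,N,n\to\infty$, at arbitrary relative rates, under the following condition.

**(I)** There is a label $\kappa(x)$, uniform on $\{1,\dots,n\}$, with $\kappa(x^+)=\kappa(x)$ almost surely.

This holds for $n$ images with disjoint sets of augmentations. Encoders range over all measurable maps. A sequence of encoders is *near-optimal* if $\mathcal L(f)-\inf\mathcal L\to0$.

Let $S=\mathbb E f(x)f(x)^\top$. We call $1/\operatorname{tr}S^2$ the *effective rank*; it equals $d$ for the uniform distribution. Rotate each encoder so that $S$ is diagonal with nonincreasing entries, and regard $f(x)$ as a point of $\ell^2$. A *principal limit* is a law $\nu$ on the unit ball of $\ell^2$ to which, along a subsequence, every finite set of coordinates converges in distribution. Principal limits exist by compactness.

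**Theorem 3.5 (Two-Dimensional Limit).** *Assume (I) and $t\le t_c$. Then $\inf\mathcal L-\log N\to\lambda-1/t$, and every near-optimal sequence has the following properties.*

1. *$\mathbb E\|f(x)-f(x^+)\|^2\to0$, and the effective rank tends to $1/(t^2\operatorname{Var}\log w(r))$, where $r$ is uniform on $[0,1]$.*
2. *The support $\mathcal S$ of every principal limit $\nu$ is a compact subset of the sphere of radius $\sqrt{t/t_c}$. For every $z\in\mathcal S$ and $0\le\rho\le\sqrt{2t\,g(1)}$,*
$$
\nu\{z':\|z'-z\|\le\rho\}=w^{-1}\big(w(0)\,e^{\rho^2/2t}\big).\tag{3}
$$
*In particular, $\mathcal S$ has Hausdorff dimension exactly two.*
3. *If $\mathcal S$ is a smooth submanifold without boundary, each of its components is a two-sphere.*

*Proof.* See Appendix A.5.

Thus a fraction $t/t_c$ of the squared norm is spent on a two-dimensional set. The remainder is noise in a precise sense: the coordinates after the $k$-th contribute at most $k^{-1/2}$, in root mean square, to the similarity of two independent samples. The set need not reflect the classes, because permuting the labels in an encoder $F\circ\kappa$ leaves the loss unchanged.

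**Proposition 3.6 (High Temperature).** *Assume (I) and $t>t_c$. Then $\liminf(\inf\mathcal L-\log N)>\lambda-1/t$. The effective rank of a near-optimal sequence has limit superior at most $\operatorname{Var}w(r)/(t_c\lambda)^2$.*

*Proof.* See Appendix A.6.

The last result needs neither limits nor condition (I).

**Theorem 3.7 (Instability of Neural Collapse).** *Let $p$ be atomless and let the law of the positive pairs be arbitrary. Suppose $f$ is a local minimizer of (1) in the uniform norm. Then the law of $f(x)$ either has no atoms or is concentrated on two antipodal points.*

*Proof.* See Appendix A.7.

Take $C\ge3$ equiprobable, disjoint latent classes, positives from the anchor's class, and $d\ge C-1$. Collapsing the classes onto a regular simplex minimizes both the supervised loss and uncorrected InfoNCE (Jiang et al., 2023, Theorems 2 and 3). By Theorem 3.7, this encoder is not even a local minimizer of BCL. In this model the correction moves the optimum away from the supervised one.

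## 4. Examples

The numbers in this section are evaluations of the formulas above, not training results.

### 4.1 Shapes

Each of the following spaces, with its uniform measure, satisfies Lemma 3.4. For $t\le t_c$, Appendix A.5 turns each into a near-optimal sequence by adding noise to $\phi$.

| $\Omega$ | $R(y,y')$ | $\phi(\Omega)$ |
|---|---|---|
| $\mathbb S^2$ | $\Vert y-y'\Vert^2/4$ | smooth sphere |
| $\mathbb S^1$ | angle$(y,y')/\pi$ | nowhere differentiable closed curve |
| $\{0,1\}^{\mathbb N}$ | $\sum_{i\ge1}2^{-i}\lvert y_i-y_i'\rvert$ | Cantor set |

For the circle, take $\psi(y)$ to be a multiple of the indicator of the half-circle centered at $y$. In all three cases $\|\phi(y)-\phi(y')\|^2\asymp R(y,y')$. The loss fixes the dimension but not the topology.

### 4.2 Parameter Values

Let $\alpha=0.9$, $\beta=0.5$ and $t=0.5$.

| $\tau^+$ | $w(r)$ | $t_c$ | $t/t_c$ | Limiting effective rank |
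|---|---|---|---|---|
| 0.5 | $0.2+1.6r$ | 0.68 | 0.74 | about 12.5 |
| 0.1 | $1.25-0.125(0.0324+0.64r)^{-1/2}$ | 1.72 | 0.29 | about 270 |

The collapse is severe for a binary prior and mild for ten classes. For $\tau^+=0.5$ and the four images of the introduction, Theorem 3.2 gives the similarities $0.19$, $-0.46$ and $-0.73$ in place of $-1/3$.

**Other weights.** The proof of (3) uses only that $w$ is a positive, strictly increasing density and that $g$ is a Bernstein function. For $w(r)\propto\exp(r^{2/D})$ with $D\ge2$, the ball mass is $(\rho^2/2t)^{D/2}$, so the limit has dimension $D$. BCL gives dimension two because $0<w'(0)<\infty$.

## 5. Conclusion

This paper shows that the rank weights of BCL prescribe a geometry. Below the critical temperature they select round-robin schedules in a large even batch, and two-dimensional sets in the large-scale limit. The results concern unconstrained encoders with fixed $\alpha$ and $\beta<\beta^*$, and make no claim about training dynamics. We have not determined the population minimizers at fixed $d$, with overlapping augmentations, or for $t>t_c$. In those cases we have only Theorem 3.7 and, in the last case, Proposition 3.6.

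**Impact Statement.** This work is theoretical. It suggests caution in reading the leading components of a rank-debiased representation as properties of the data.

## Appendix A. Theoretical Analysis

The appendix covers:

- the rank profile (A.1);
- the full-batch minimizers (A.2);
- the population limit (A.3 to A.6);
- the instability of neural collapse (A.7).

### A.1 Proof of Proposition 3.1

Let $E=A+(B-A)\Phi$, and note that $A\ge B>0$. The equation for $\Phi$ and $A+B=1$ give $E^2=B^2+(A-B)r$ and $dr/d\Phi=-2E$. Hence

$$
\int_0^1w\,dr=\frac2Z\int_0^1\big[(1-\beta)\alpha+(\beta-\alpha)\Phi\big]d\Phi=1.
$$

Also $w(0)=\beta(1-\alpha)/(ZB)>0$, and differentiation gives

$$
w'(r)=\frac{(1-\beta)\alpha B-\beta(1-\alpha)A}{2Z}\,\big(B^2+(A-B)r\big)^{-3/2}.
$$

The prefactor has the sign of $\beta^*-\beta$. Since $\alpha B-(1-\alpha)A=(2\alpha-1)\tau^+>0$, we have $\beta^*>\frac12$.

For $\beta<\beta^*$, the displayed derivative is positive and completely monotone on $[0,\infty)$. So $w-w(0)$ extends to a Bernstein function. The map $y\mapsto\log(1+y/w(0))$ is also Bernstein, and Bernstein functions are closed under composition (Schilling et al., 2012, Chapter 3). ∎

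### A.2 Proof of Theorem 3.2

**The bound.** Let $s_{ij}=\langle u_i,v_j\rangle$ and $\delta_i=\frac1N\sum_{j\ne i}s_{ij}-s_{ii}$. By the AM–GM inequality,

$$
\sum_kw_ke^{(s_{i,(k)}-s_{ii})/t}\ge Ne^{\lambda_N+\delta_i/t}.\tag{4}
$$

Let $\bar u,\bar v$ be the means of the two families. By Cauchy–Schwarz,

$$
\frac1n\sum_i\delta_i=-\frac1N\sum_i\langle u_i-\bar u,v_i-\bar v\rangle\ge-\frac nN\sqrt{(1-\|\bar u\|^2)(1-\|\bar v\|^2)}\ge-\frac nN.\tag{5}
$$

The function $y\mapsto\log(1+e^y)$ is convex and strictly increasing, so Jensen's inequality gives the bound.

**Equality.** Equality throughout (5) forces $\bar u=\bar v=0$ and $u_i=v_i$. The off-diagonal entries of each row then have mean $-1/N$. Equality in (4) says that $w_ke^{s_{i,(k)}/t}$ is independent of $k$, which means $s_{i,(k)}=q_k$.

The $q_k$ are distinct, so each occurs exactly once among the off-diagonal entries of each row. By symmetry, its positions form a perfect matching. This produces a feasible schedule, and it is impossible for odd $n$.

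Conversely, $\sum_kq_k=-1$ gives $G\mathbf 1=0$. A feasible $G$ is therefore the Gram matrix of centered unit vectors in $\mathbb R^{n-1}$, and these give equality at every step.

**Part 2.** Put $a_k=-t\log w((k-1)/N)$ for all $k\ge1$, using the extension from Proposition 3.1. Put $\bar a=-t\lambda_N$, so that $q_k=a_k-\bar a-1/N$. On $\mathbf 1^\perp$ we have $\sum_kP_k=-I$, and therefore

$$
G=\frac nNI+\sum_{k}(a_k-\bar a)P_k=\Big(\frac nN+\bar a\Big)I+M,\qquad M=\sum_{k=1}^Na_kP_k.\tag{6}
$$

Since $\|P_k\|=1$, the first expression proves part 2.

**Part 3.** We have $a_1-\bar a\to t/t_c$. If $t>t_c$, then $q_1>1$ for large $n$, which is impossible in a Gram matrix of unit vectors. If $t<t_c$, then by (6) it suffices to find schedules with

$$
M+a_1I\succeq-o(1)I\quad\text{on }\mathbf 1^\perp.\tag{7}
$$

*Construction.* Write $n=2m$ and take the vertex set $\mathbb Z_m\times\{0,1\}$. Classify edges by the cyclic distance $\delta$ between their first coordinates. The edges with $\delta=0$ form round 1. If $m$ is even, the edges with $\delta=m/2$ form disjoint four-cycles, and they supply rounds $N-1$ and $N$.

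For $1\le\delta<m/2$, the edges form disjoint copies of the graph on $\mathbb Z_\ell\times\{0,1\}$, for some $\ell\ge3$, that joins $(i,\epsilon)$ to $(i+1,\epsilon')$ for all $i,\epsilon,\epsilon'$. Deleting the perfect matching $\{(i,1),(i+1,0)\}_i$ leaves a prism. A prism is cubic and has a Hamilton cycle of even length, so it splits into three perfect matchings.

The edges at distance $\delta$ thus split into four perfect matchings. Assign these to rounds $4\delta-2,\dots,4\delta+1$ in uniformly random order, independently for each $\delta$.

*The mean.* Since $g$ is concave with $g'(0)<\infty$, the sequence $(a_k)$ is convex and decreasing, with increments $O(1/n)$. The same holds for

$$
b_\delta=\tfrac14\sum_{k=4\delta-2}^{4\delta+1}a_k\quad(\delta\ge1),\qquad b_0=2b_1-b_2.
$$

Let $T$ be the $n\times n$ matrix with entry $b_\delta$ at distance $\delta$. Each row of the symmetric matrix $\mathbb EM+a_1I-T$ has at most four nonzero entries, those at distances $0$ and $m/2$. Each of these is $O(1/n)$, so the matrix has norm $O(1/n)$.

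Let $H=\lfloor m/2\rfloor$. By convexity and monotonicity,

$$
b_\delta=b_H+\sum_{L=1}^Hc_L(L-\delta)_+\qquad(0\le\delta\le H)
$$

with all $c_L\ge0$. For $L\le m/2$, the number $(L-\delta)_+$ is the inner product of the indicators of two arcs of $L$ points in $\mathbb Z_m$, offset by $\delta$. Hence $T-b_H\mathbf 1\mathbf 1^\top\succeq0$.

*The fluctuation.* The matrix $M-\mathbb EM$ is a sum of at most $n$ independent, centered, symmetric matrices, each of norm at most $\eta=O(1/n)$. For such a sum, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives

$$
\Pr\big(\lambda_{\min}(M-\mathbb EM)\le-s\big)\le n\exp\big(-s^2/(8n\eta^2)\big).
$$

At $s=n^{-1/4}$ this tends to zero, which proves (7). ∎

### A.3 Proof of Lemma 3.3

Let $\hat Q(r)=s_{(\lceil Nr\rceil)}$. Since $w$ is monotone and bounded,

$$
\frac1N\sum_kw_ke^{s_{(k)}/t}=\int_0^1we^{\hat Q/t}\,dr+O(1/N).
$$

Given the anchor, let $F$ and $\hat F$ be the true and empirical distribution functions of the negative scores. Then

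$$
\mathbb E\int_0^1|\hat Q-Q_x|\,dr=\int_{-1}^1\mathbb E|\hat F-F|\le N^{-1/2}.
$$

Now write

$$
\mathcal L(f)=\log N-\frac{\mathbb Es^+}t+\mathbb E\log\Big(\frac{e^{s^+/t}}N+\frac1N\sum_kw_ke^{s_{(k)}/t}\Big).
$$

The argument of the last logarithm lies between two positive constants, and $s^+=1-\frac12\|f(x)-f(x^+)\|^2$. The expansion follows.

For the inequality, put $h=(Q_x-q)/t$ and $\bar h=\int_0^1h$. By (2), $we^{Q_x/t}=e^{\lambda+h}$. On bounded intervals, $e^y\ge1+y+c_1y^2$, and $\log(1+y)\ge c_2y$ for $y\ge0$. Since $h$ is uniformly bounded,

$$
\log\int we^{Q_x/t}=\lambda+\bar h+\log\int e^{h-\bar h}\ge\lambda+\bar h+c_3\int(h-\bar h)^2 .
$$

Let $\mu=\mathbb Ef(x)$. Because $\int q=0$, we have $\bar h=\langle f(x),\mu\rangle/t$. Hence $\mathbb E\bar h=\|\mu\|^2/t\ge t\,\mathbb E\bar h^2$. Taking expectations gives $U(K_f)-\lambda\ge\min(t,c_3)\,\mathbb E\int h^2$, as required. ∎

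### A.4 Proof of Lemma 3.4

A Bernstein function vanishing at zero has the form

$$
g(r)=br+\int_0^\infty(1-e^{-sr})\,d\Pi(s),
$$

with $b\ge0$ and $\Pi$ a positive measure (Schilling et al., 2012, Theorem 3.2). Gaussian kernels on a Hilbert space are positive semidefinite (Schoenberg, 1938). Therefore $\iint g(R)\,d\eta\,d\eta\le0$ for every finitely supported signed measure $\eta$ of total mass zero. By continuity, this extends to all finite signed measures of mass zero.

The kernel $K=q(R)=q(0)-t\,g(R)$ satisfies $\int K(y,\cdot)\,d\sigma=\int_0^1q=0$ for every $y$. For any finitely supported signed measure $\eta$, put $\eta_0=\eta-\eta(\Omega)\sigma$. Then

$$
\iint K\,d\eta\,d\eta=\iint K\,d\eta_0\,d\eta_0=-t\iint g(R)\,d\eta_0\,d\eta_0\ge0.
$$

So $K$ is a continuous positive semidefinite kernel on a compact metric space. It is therefore the Gram kernel of a continuous map into $\ell^2$. ∎

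### A.5 Proof of Theorem 3.5

Rearrangement is a contraction in $L^2$. Hence $U$ and $\Delta$ are Lipschitz in the $L^2$ norm on kernels bounded by one. Let $\Pi_k$ denote projection onto the first $k$ coordinates.

**The optimal value.** Lemma 3.3 gives the lower bound. For the upper bound, take $\phi$ from Lemma 3.4. It satisfies $\|\phi\|^2=t/t_c\le1$. With $\xi$ independent and uniform on $\mathbb S^{k-1}$, define

$$
F_k(y,\xi)=\Big(\Pi_k\phi(y),\ \sqrt{1-\|\Pi_k\phi(y)\|^2}\;\xi\Big)\in\mathbb S^{2k-1}.\tag{8}
$$

Since $\mathbb E\langle\xi,\xi'\rangle^2=1/k$, the kernel of $F_k$ tends to $q(R)$ in $L^2$. Thus $U(K_{F_k})\to U(q(R))=\lambda$.

For fixed $k$, the law of $F_k$ is a weak limit of uniform measures on $n$ points. By Skorokhod's representation theorem and the Lipschitz property, $U$ converges along these measures. Condition (I) realizes each of them by an encoder with $f(x)=f(x^+)$, once $d\ge2k$. Apply Lemma 3.3, first letting $d,N,n\to\infty$ and then $k\to\infty$.

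**Part 1.** For a near-optimal sequence, Lemma 3.3 now forces $\mathbb E\|f(x)-f(x^+)\|^2\to0$ and $\Delta(K_f)\to0$. Consequently

$$
\operatorname{tr}S^2=\mathbb EK_f^2=\mathbb E\int Q_x^2\longrightarrow\int q^2=t^2\operatorname{Var}\log w(r).
$$

**Part 2.** The unit ball of $\ell^2$ is compact and metrizable under coordinatewise convergence, and this topology has the same Borel sets as the norm topology. By Skorokhod's theorem, we may realize the rotated representations along the subsequence as random vectors $X_j$ that converge coordinatewise, almost surely, to $X\sim\nu$. Primes denote an independent copy of the whole sequence.

The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $S$ sum to one. Therefore

$$
\mathbb E\big\langle(I-\Pi_k)X_j,(I-\Pi_k)X_j'\big\rangle^2=\sum_{i>k}\gamma_i^2\le\gamma_{k+1}\le\frac1k .
$$

The corresponding quantity for $X$ tends to zero as $k\to\infty$, by dominated convergence. For fixed $k$, the inner products of the first $k$ coordinates converge in $L^2$. It follows that $\langle X_j,X_j'\rangle\to\langle X,X'\rangle$ in $L^2$, so the limiting kernel has $\Delta=0$.

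Let $Q_z$ be the rearrangement of $\langle z,\cdot\rangle$ under $\nu$. We have shown that $Q_z=q$ for $\nu$-almost every $z$. Since $\|Q_z-Q_{z'}\|_2\le\|z-z'\|$, this holds for every $z$ in the norm support $\mathcal S$. In particular,

$$
\sup_{z'\in\mathcal S}\langle z,z'\rangle=q(0)\qquad\text{for all }z\in\mathcal S.
$$

Taking $z'=z$ shows that $\|z\|^2\le q(0)$ on $\mathcal S$. Cauchy–Schwarz then gives $q(0)\le\|z\|\sqrt{q(0)}$. Hence $\|z\|^2=q(0)=t/t_c$.

For $z\in\mathcal S$, the variable $\|z-X\|^2=2(q(0)-\langle z,X\rangle)$ therefore has the law of $2t\,g(r)$ with $r$ uniform. This is (3).

As $g'$ lies between two positive constants on $[0,1]$, the mass in (3) lies between two constant multiples of $\rho^2$. The lower bound makes the closed set $\mathcal S$ totally bounded, hence compact. The two bounds together make $\nu$ comparable to two-dimensional Hausdorff measure on $\mathcal S$, by the mass distribution principle and the Vitali covering lemma. So every nonempty relatively open subset of $\mathcal S$ has dimension two.

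**Part 3.** By part 2, each component of $\mathcal S$ is a closed surface, and $\nu$ is comparable to area. Fix $z\in\mathcal S$ and let $h=\langle z,\cdot\rangle$ on $\mathcal S$. Its law under $\nu$ is that of $q(r)$, which has a bounded density. Hence

$$
\operatorname{area}\{|h-a|\le\epsilon\}=O(\epsilon)\quad\text{for every }a.\tag{9}
$$

Take a chart centered at a critical point of $h$, with Hessian $H$. Then $(h(\sqrt\epsilon\,v)-h(0))/\epsilon\to\frac12H(v,v)$. By Fatou's lemma and (9), the set $\{v\in\mathbb R^2:|H(v,v)|<2\}$ has finite area. This is possible only if $H$ is definite.

Thus $h$ is a Morse function without saddles. By Morse's formula, the Euler characteristic of each component equals its number of maxima and minima, which is at least two. The only closed connected surface with Euler characteristic at least two is the sphere. ∎

### A.6 Proof of Proposition 3.6

Since $Q_x\le1<q(0)$, we have $\Delta(K_f)^2\ge\int(q-1)_+^2>0$ for every encoder. Lemma 3.3 gives the first claim.

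Let $\theta=t_c/t<1$, and use construction (8) with the unit vectors $\sqrt\theta\,\phi$. The limiting value of $U$ is

$$
\log\int we^{\theta q/t}=\theta\lambda+\log\int w^{1-\theta}\le\theta\lambda .
$$

So a near-optimal sequence satisfies $U(K_f)\le\theta\lambda+o(1)$. On the other hand, Jensen's inequality for the density $w$, followed by Cauchy–Schwarz, gives

$$
tU(K_f)\ge\mathbb E\int wQ_x=\|\mathbb Ef(x)\|^2+\mathbb E\int(w-1)Q_x\ge-\sqrt{\operatorname{Var}w(r)\cdot\operatorname{tr}S^2}.
$$

Hence $\operatorname{Var}w(r)\cdot\operatorname{tr}S^2\ge(t_c\lambda)^2-o(1)$. ∎

### A.7 Proof of Theorem 3.7

Suppose the law of $f(x)$ has an atom at $y$ and is not concentrated on $\{y,-y\}$. Then there are a unit vector $v\perp y$ and $\eta>0$ such that $\langle f(x),v\rangle\ge\eta$ with positive probability.

Since $p$ is atomless, we can split $f^{-1}(y)$ into two sets of positive probability, marked by $\xi=1$ and $\xi=-1$. Define $f_\theta=y\cos\theta+\xi v\sin\theta$ on $f^{-1}(y)$, and $f_\theta=f$ elsewhere. Then $f_\theta\to f$ uniformly as $\theta\to0$.

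Fix a sample $(x,x^+,x_1',\dots,x_N')$, with scores $s_i(\theta)$ and $s^+(\theta)$ under $f_\theta$. The weights increase with $k$, so by the rearrangement inequality the loss of the sample is

$$
\ell(\theta)=\min_\pi\ell_\pi(\theta),\qquad \ell_\pi(\theta)=\log\Big(1+\sum_iw_{\pi(i)}e^{(s_i(\theta)-s^+(\theta))/t}\Big),
$$

where $\pi$ ranges over permutations. The second derivatives of the $\ell_\pi$ are uniformly bounded. So if $\pi$ and $\pi'$ are both optimal at $\theta=0$,

$$
\ell(\theta)+\ell(-\theta)-2\ell(0)\le\theta\big(\ell_\pi'(0)-\ell_{\pi'}'(0)\big)+O(\theta^2).\tag{10}
$$

Taking $\pi=\pi'$ bounds the left side by $O(\theta^2)$ for every sample.

Now consider the event that $\langle f(x),v\rangle\ge\eta$, all negatives lie in $f^{-1}(y)$, $\xi(x_1')=1$ and $\xi(x_2')=-1$. It has positive probability. On this event the anchor does not move, and every permutation is optimal at $\theta=0$.

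Let $\pi$ give weight $w_1$ to $x_1'$ and weight $w_N$ to $x_2'$, and let $\pi'$ exchange these two weights. Then

$$
\ell_\pi'(0)-\ell_{\pi'}'(0)=\frac{e^{(s_1(0)-s^+(0))/t}}{t\,e^{\ell(0)}}\cdot2(w_1-w_N)\langle f(x),v\rangle .
$$

This is bounded above by a negative constant on the event. Taking expectations in (10) gives some $c'>0$ such that

$$
\mathcal L(f_\theta)+\mathcal L(f_{-\theta})-2\mathcal L(f)\le-c'\theta+O(\theta^2).
$$

The right side is negative for all small $\theta>0$, so $f$ is not a local minimizer. ∎
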